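# Multiplicative Updates Select Pure Equilibria in Congestion Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg, Piliouras and Tardos showed that, from almost every starting point, the continuous-time multiplicative-weights process in an atomic congestion game converges to weakly stable Nash equilibria. They also showed that in almost every such game these equilibria are pure. We give a short proof of both statements. It covers learning rates that depend on the player and the state, as well as their algebraic and parameterized versions of "almost every game." It also shows that each trajectory has a single limit.

The proof needs no trace identities, invariant manifolds, Łojasiewicz inequality, stratification of varieties, or Sard's theorem. Beyond basic analysis, it uses two textbook facts about sets defined by polynomial inequalities.

**Keywords:** Congestion Games, Replicator Dynamics, Equilibrium Selection

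## 1. INTRODUCTION

The mixed equilibria of a congestion game can be far more costly than its pure ones, so it matters which equilibria are reached by players who learn. Kleinberg, Piliouras and Tardos [6] found that multiplicative updates typically reach pure ones.

The smallest load-balancing game shows why. Two balls choose between two bins, and each pays the load of its bin. If they choose the first bin with probabilities $\frac12+s$ and $\frac12+t$, the expected potential is $\frac52+2st$. The mixed equilibrium $s=t=0$ is a saddle, and a process that descends the potential will almost never stop there. The same picture appears whenever two players vary their strategies within the support of an equilibrium, in any congestion game. The potential changes by a multiple of $st$, and there is a saddle unless that multiple is zero. Weak stability says that all these multiples vanish.

### Our question.

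We ask how little must be added to this picture to obtain the whole theorem. There are three obstacles. Equilibria may lie on the boundary of the strategy space. They may form continua, along which a trajectory could conceivably wander forever. Finally, weakly stable equilibria that are not pure must be excluded in generic games.

### Our results.

We prove the main result of [6] in the following form.

- In every congestion game, every trajectory converges to a point. For almost every initial condition that point is a weakly stable Nash equilibrium (Theorem 3.4, which contains [6, Theorem 3.9]).
- Outside the zero set of a nonzero polynomial in the edge costs, every weakly stable equilibrium is pure (Theorem 4.1, which is [6, Theorems 4.1 and 4.2]).
- The same is true for almost every member of a monotonically parameterized family of costs (Theorem 4.2, which is [6, Theorem 4.4] without its smoothness assumption).

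Section 5 of [6] outlines an approximate version of the main result for a noisy discrete-time process. We do not treat that variant.

### Our techniques.

We write each probability as a normalized square. This removes the boundary and turns the process into a rescaled gradient flow on an open subset of Euclidean space. Four short lemmas then finish the proof.

1. A trajectory has finite length, by comparison with a single analytic arc.
2. Two trajectories that start apart in a direction of negative curvature cannot both stay near a saddle. Fubini's theorem then shows that saddles attract a null set.
3. At any other critical point, the $st$ calculation gives weak stability.
4. At a weakly stable equilibrium, the cost difference between two strategies in use is insensitive, to first order, to changes of the probabilities within the support. Such changes therefore cannot offset a rise in the cost of one edge.

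### Related work.

The proof in [6] derives weak stability from formulas for the traces of a Jacobian and its square. It refers to the theory of differential equations for the passage from instability to measure zero. Mehta, Panageas and Piliouras [10] explain why continua of equilibria make that passage delicate. Panageas and Piliouras [12] carry it out using the center-stable manifold theorem and a countable cover. Their argument requires convergence to a point, which they prove for congestion games with linear costs. Panageas, Piliouras and Wang [13] apply the same tools to a discrete-time process, assuming isolated stationary points to obtain convergence. They also relate the Hessian of the potential to deviations by two players. We keep the countable cover and the use of the Hessian.

Our other ingredients also have precedents. **The square-root substitution** is due to Akin [1]. Li, McKenzie and Yin [8] show that it preserves second-order optimality conditions, and the first half of Lemma 3.3 is an instance of their observation. **Convergence of gradient trajectories** is a theorem of Łojasiewicz [9], whose inequality was recently applied to a Euclidean learning dynamic in potential games [2]. We prove the case we need by Kurdyka's idea of following the points of least gradient on each level set [7], now called the talweg method [4]. **The treatment of saddles** is the classical invariant-cone argument, expressed through a quadratic function in the manner of Chetaev [5]. **The derivative computation in Section 4** has the same underlying idea as [6, Lemma 4.3]. There it is formulated for a polynomial ideal and combined with a decomposition into nonsingular varieties and two versions of Sard's theorem. Here it is performed along one curve.

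Our contribution is to combine these ideas into a short, complete argument for arbitrary costs and learning rates.

## 2. MODEL AND PRELIMINARIES

### Congestion games.

There are $n$ players and a finite set $E$ of edges. Player $i$ picks a strategy from a family $\mathcal S_i$ of subsets of $E$. For each edge $e$ in her strategy she pays $c_e(k)$, where $k$ is the number of players using $e$. The costs are arbitrary real numbers.

Let $X$ be the product of the players' simplices of mixed strategies, with its Lebesgue measure. For $p\in X$, let $c^i(R;p)$ be the expected cost of strategy $R$ to player $i$ when the others follow $p$. We write $(Q,p_{-j})$ for the profile in which player $j$ has switched to the pure strategy $Q$, and $(R,Q,p_{-ij})$ when $i$ has also switched to $R$.

A Nash equilibrium $p$ is *weakly stable* [6] if, for all $i\ne j$ and all $Q\in\operatorname{supp}p_j$, the cost $c^i(R;Q,p_{-j})$ is the same for all $R\in\operatorname{supp}p_i$.

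Rosenthal's potential [14] of a pure profile with loads $k_e$ is $\sum_e\sum_{k=1}^{k_e}c_e(k)$. Its expectation $\Psi(p)$ is a polynomial that is linear in each $p_i$. Removing a player lowers the potential by exactly her cost, so $\Psi(R,p_{-i})-c^i(R;p)$ does not depend on $R$. Hence the *excess cost* of $R$ satisfies

$$g_{iR}(p):=c^i(R;p)-\sum_{R'}p_{iR'}\,c^i(R';p)=\Psi(R,p_{-i})-\Psi(p).\tag{1}$$

Note that $\sum_R p_{iR}\,g_{iR}(p)=0$, and that $p$ is a Nash equilibrium exactly when all $g_{iR}(p)\ge0$.

### The learning dynamic.

The continuous-time limit of multiplicative updates is the aggregate monotonic selection dynamic [6, 15],

$$\dot p_{iR}=-\beta(i,p)\,p_{iR}\,g_{iR}(p).\tag{2}$$

The learning rates $\beta(i,\cdot):X\to(0,1]$ may be any Lipschitz functions. This is the usual condition for (2) to define a flow. Regularity is left implicit in [6], where the rates are differentiated. Hedge corresponds to $\beta\equiv1$.

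The two facts we use about semialgebraic sets, quantifier elimination and curve selection, are stated in Section 5.

## 3. THE CONTINUOUS-TIME PROCESS

### Removing the boundary.

Let $U$ be the open set of vectors $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{\mathcal S_i}\setminus\{0\}$. Writing $|\cdot|$ for the Euclidean norm, define a surjection $\pi:U\to X$ and a rational function $f$ by

$$\pi(x)_{iR}=\frac{x_{iR}^2}{|x_i|^2},\qquad f=\Psi\circ\pi .$$

With $p=\pi(x)$ we have $f(x)=\sum_R x_{iR}^2\Psi(R,p_{-i})/|x_i|^2$. So (1) gives

$$\frac{\partial f}{\partial x_{iR}}=\frac{2\,x_{iR}\,g_{iR}(p)}{|x_i|^2}.\tag{3}$$

Consider the equation $\dot x_{iR}=-\frac12\beta(i,p)\,x_{iR}\,g_{iR}(p)$. It conserves each $|x_i|$, because $\sum_Rp_{iR}g_{iR}=0$. It follows that $\pi$ carries its solutions to those of (2). By (3) it can be written as

$$\dot x=-B(x)\nabla f(x),\tag{4}$$

where $B(x)$ is the diagonal matrix with the positive, locally Lipschitz entries $\beta(i,p)|x_i|^2/4$.

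Each solution stays on a compact product of spheres. Thus (4) defines a flow $\varphi_t:U\to U$ for all real $t$, and each $\varphi_t$ is locally Lipschitz.

### Convergence to a single point.

**LEMMA 3.1.** *Every solution $x(t)$ of (4) converges to a critical point of $f$.*

PROOF. We may assume that the solution is not constant, so $\nabla f(x(t))$ never vanishes. Let $K$ be the product of spheres containing it. On $K$ the diagonal entries of $B$ lie between positive constants, so for some $\kappa>0$,

$$-\frac{d}{dt}f(x)=\nabla f(x)^{\top}B(x)\nabla f(x)\ \ge\ \kappa\,|\nabla f(x)|\,|\dot x|.\tag{5}$$

In particular, $f(x(t))$ decreases strictly to a limit $\ell$.

Let $Z$ be the set of $y\in K$ with $f(y)>\ell$ that minimize $|\nabla f|$ on the level set $\{y'\in K:f(y')=f(y)\}$. It is semialgebraic by Fact 5.1. By compactness, $Z$ has a point at each level $f(x(t))$, and so its closure has a point at level $\ell$. Fact 5.2 gives an analytic arc $\gamma$ with $f(\gamma(0))=\ell$ and $\gamma(r)\in Z$ for $r>0$.

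Put $h=f\circ\gamma$. By Remark 5.3 there are $\delta,L>0$ such that $h'>0$ and $|\gamma'|\le L$ on $(0,\delta)$. For large $t$, the equation $h(r(t))=f(x(t))$ therefore defines a decreasing $C^1$ function $r(t)\in(0,\delta)$. The chain rule and the definition of $Z$ give

$$h'(r)\le L\,|\nabla f(\gamma(r))|\le L\,|\nabla f(x)|.$$

Combining this with (5),

$$\kappa\,|\nabla f(x)|\,|\dot x|\ \le\ h'(r)\,(-\dot r)\ \le\ L\,|\nabla f(x)|\,(-\dot r).$$

So $|\dot x|\le-(L/\kappa)\,\dot r$, and the tail of the trajectory has length at most $L\delta/\kappa$. Hence $x(t)$ converges to some $a\in K$. Its velocity converges to $-B(a)\nabla f(a)$, which must then be zero. ∎

### Saddles attract a null set.

Call a critical point $a$ of $f$ a *saddle* if $v^\top\nabla^2f(a)\,v<0$ for some vector $v$.

**LEMMA 3.2.** *The initial points from which (4) converges to a saddle form a set of measure zero.*

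PROOF. Fix a saddle $a$ and a corresponding $v$. Put $H=\nabla^2f(a)$ and $B_0=B(a)$. For a sufficiently small $\mu>0$, the symmetric matrix

$$A=H+\mu B_0^{-1}$$

satisfies $v^\top Av<0$. It is also invertible, since its determinant is a nonzero polynomial in $\mu$.

Let $z=x-y$ be the difference of two solutions. Since $B$ is locally Lipschitz and $\nabla f(a)=0$, as $x,y\to a$ we have

$$\dot z=-B(x)\big(\nabla f(x)-\nabla f(y)\big)-\big(B(x)-B(y)\big)\nabla f(y)=-B_0Hz+o(|z|).$$

Now $-B_0H=\mu I-B_0A$, so the quantity $q=z^\top Az$ satisfies

$$\tfrac12\,\dot q=\mu q-(Az)^\top B_0(Az)+o(|z|^2).$$

The form $(Az)^\top B_0(Az)$ is positive definite, so it absorbs the error term. Thus there is a closed ball $\Omega_a\subset U$ centered at $a$ such that $\dot q\le2\mu q$ while both solutions lie in $\Omega_a$.

Let $T_a$ be the closed set of points whose forward orbits stay in $\Omega_a$. Suppose two points of $T_a$ differ by a nonzero multiple of $v$. For their orbits, $q(0)<0$ and $q(t)\le q(0)e^{2\mu t}\to-\infty$, which is impossible in a bounded ball. So each line parallel to $v$ meets $T_a$ at most once, and $T_a$ is null by Fubini's theorem.

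By Lindelöf's lemma, the interiors of countably many balls $\Omega_{a_1},\Omega_{a_2},\dots$ cover all the saddles. An orbit that converges to a saddle eventually stays in one of these balls. It therefore starts in $\varphi_{-k}(T_{a_m})$ for some positive integers $k,m$. Each of these countably many sets is null, since locally Lipschitz maps preserve null sets. ∎

### The remaining critical points.

**LEMMA 3.3.** *If a critical point $a$ of $f$ is not a saddle, then $p=\pi(a)$ is a weakly stable Nash equilibrium.*

PROOF. If $a_{iR}\ne0$, then $g_{iR}(p)=0$ by (3). If $a_{iR}=0$, differentiating (3) gives

$$\frac{2g_{iR}(p)}{|a_i|^2}=\frac{\partial^2f}{\partial x_{iR}^2}(a)\ge0 .$$

So $p$ is a Nash equilibrium.

Take $i\neq j$, $R\in\operatorname{supp}p_i$ and $Q\in\operatorname{supp}p_j$. Form $p^{s,t}$ from $p$ by replacing $p_i$ with $(1-s)p_i+sR$ and $p_j$ with $(1-t)p_j+tQ$. By (1) we have $\Psi(R,p_{-i})=\Psi(Q,p_{-j})=\Psi(p)$, so multilinearity gives

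$$\Psi(p^{s,t})=\Psi(p)+st\,\big[\Psi(R,Q,p_{-ij})-\Psi(p)\big].$$

For small $s,t$ of either sign, $p^{s,t}$ is a profile with the same support as $p$. Multiply each nonzero coordinate $a_{lS}$ of $a$ by $(p^{s,t}_{lS}/p_{lS})^{1/2}$. This gives a point of $\pi^{-1}(p^{s,t})$ within distance $O(|s|+|t|)$ of $a$.

Since $\nabla f(a)=0$ and $\nabla^2f(a)$ is positive semidefinite, Taylor's theorem yields $\Psi(p^{s,t})\ge\Psi(p)-o(s^2+t^2)$. Taking $t=s$ and $t=-s$ shows that the bracket vanishes. So $\Psi(R,Q,p_{-ij})$ is the same for all $R\in\operatorname{supp}p_i$, and by (1) so is $c^i(R;Q,p_{-j})$. ∎

**THEOREM 3.4.** *In every congestion game, every solution of (2) converges. For almost every initial profile, its limit is a weakly stable Nash equilibrium.*

PROOF. Every solution of (2) is the image under $\pi$ of a solution of (4), so it converges by Lemma 3.1. Let $X_0$ be the set of initial profiles whose limit is not a weakly stable equilibrium. By Lemmas 3.2 and 3.3, $\pi^{-1}(X_0)$ is null.

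The map $x\mapsto(\pi(x),|x_1|,\dots,|x_n|)$ is a diffeomorphism from the open positive orthant onto $\operatorname{relint}X\times(0,\infty)^n$. Hence $X_0\cap\operatorname{relint}X$ is null. The relative boundary of $X$ is null as well. ∎

## 4. WEAKLY STABLE EQUILIBRIA

Fix the players, edges and strategy sets. A game is then a vector $c\in\mathbb R^N$, with a coordinate $c_e(k)$ for each edge $e$ and each of its possible positive loads $k$. Call $c$ *exceptional* if it has a weakly stable equilibrium that is not pure. We prove two theorems.

**THEOREM 4.1.** *The exceptional games form a set of measure zero, on which some nonzero polynomial $W$ vanishes.*

**THEOREM 4.2.** *For each edge $e$, let the costs $c_e(k)$ be continuous functions of a parameter $\theta^e$ in an open set $\Theta_e\subseteq\mathbb R^{d_e}$. Suppose each $c_e(k)$ is strictly increasing along every segment of $\Theta_e$ in the first coordinate direction. Then almost every point of $\prod_e\Theta_e$ gives a game that is not exceptional.*

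### Raising the cost of one edge.

A *type* consists of nonempty sets $\Sigma_j\subseteq\mathcal S_j$ for all players $j$, a player $i$, two strategies $R,R'\in\Sigma_i$, and an edge $e\in R\setminus R'$. There are finitely many types. Given one, let $F$ be the compact set of profiles with $\operatorname{supp}p_j\subseteq\Sigma_j$ for all $j$, and define

$$D(c;p)=c^i(R;p)-c^i(R';p),$$

$$V=\big\{(c,p)\in\mathbb R^N\times F:\ D(c;Q,p_{-j})=0\ \text{ for all } j \text{ and all } Q\in\Sigma_j\big\}.$$

The polynomial $D$ is linear in $c$, linear in each $p_j$ with $j\ne i$, and independent of $p_i$. In particular, the conditions with $j=i$ say that $D=0$ on $V$.

Let $Y$ be the projection of $V$ to $\mathbb R^N$. It is closed because $F$ is compact, and semialgebraic by Fact 5.1.

Every exceptional game lies in the set $Y$ of some type. Indeed, given a weakly stable equilibrium that is not pure, let the $\Sigma_j$ be its supports. Let $R,R'$ be two strategies used by the same player $i$, ordered so that $R\setminus R'\neq\emptyset$. The conditions with $j=i$ hold at any Nash equilibrium with these supports, and the others hold by weak stability.

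**LEMMA 4.3.** *Fix a type. Let $c^s$ be a continuous family of games, indexed by an open interval, in which every $c^s_e(k)$ is strictly increasing in $s$ and the costs of the other edges are constant. Then $c^s\in Y$ for at most countably many $s$.*

PROOF. It suffices to show that these values of $s$ are isolated. Suppose instead that $(c^{s_m},p^m)\in V$, where $s_m\to s$ in the interval and $s_m\ne s$. Passing to a subsequence, we may assume that $p^m$ converges to some $p^*$ and that all $s_m$ lie on one side of $s$. We treat $s_m>s$. The other case is the same with the inequalities reversed.

The point $(c^s,p^*)$ lies in the closure of the semialgebraic set

$$\big\{(c,p)\in V:\ c_e(k)>c^s_e(k)\text{ for all }k,\ \text{ and } c_{e'}=c^s_{e'}\text{ for all }e'\ne e\big\}.$$

By Fact 5.2, an analytic arc $(c(r),p(r))$ starts at that point and runs into this set. By Remark 5.3, for small $r>0$ the derivative $c'=c'(r)$ has $c'_e(k)>0$ for every $k$. Its other coordinates are zero.

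Differentiate the identity $D(c(r);p(r))=0$. Since $p(r)$ stays in $F$, multilinearity gives

$$0=D(c';p)+\sum_{j\ne i}\ \sum_{Q\in\Sigma_j}p'_{jQ}\,D(c;Q,p_{-j})=D(c';p),$$

where the double sum vanishes by the definition of $V$. But $e$ belongs to $R$ and not to $R'$, so $D(c';p)$ is a weighted average of the positive numbers $c'_e(k)$. This is a contradiction. ∎

### Measure-theoretic and algebraic consequences.

Since there are finitely many types, it suffices to prove both theorems with a single set $Y$ in place of the set of exceptional games. For Theorem 4.1, we then multiply the polynomials obtained for the different types.

PROOF OF THEOREM 4.1. Consider the lines obtained by adding the same number $s$ to every $c_e(k)$. By Lemma 4.3, each meets the closed set $Y$ in a countable set. So $Y$ is null by Fubini's theorem.

Membership in $Y$ is determined by the signs of finitely many nonzero polynomials. Let $W$ be their product. If $W(c)\ne0$ at some $c\in Y$, then all these signs are constant near $c$. The null set $Y$ would then contain a ball, so $W$ vanishes on $Y$. ∎

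PROOF OF THEOREM 4.2. The parameters whose game lies in $Y$ form a relatively closed, hence measurable, subset of $\prod_{e'}\Theta_{e'}$. A line in the direction of the first coordinate of $\theta^e$ meets this open parameter space in countably many intervals. By Lemma 4.3, each interval contains at most countably many such parameters. Fubini's theorem completes the proof. ∎

Combining these results with Theorem 3.4 gives the selection of pure equilibria.

**COROLLARY 4.4.** *For almost every congestion game, in the sense of either Theorem 4.1 or Theorem 4.2, the following holds for every choice of learning rates. From almost every initial profile, the solution of (2) converges to a pure Nash equilibrium.*

## 5. SEMIALGEBRAIC GEOMETRY REVIEW

A subset of $\mathbb R^m$ is *semialgebraic* if it is a finite Boolean combination of sets $\{P>0\}$ and $\{P=0\}$, where the $P$ are real polynomials. We have used the following two standard facts.

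**FACT 5.1** (Tarski–Seidenberg; [3, Section 2.2]). *A set defined by a finite formula built from polynomial equations and inequalities, Boolean connectives, and quantifiers over real variables is semialgebraic.*

In Lemma 3.1 the formula compares values of the rational functions $f$ and $|\nabla f|^2$. Their denominators are positive on $U$ and can be cleared.

**FACT 5.2** (Curve selection; [3, Proposition 8.1.13], [11, Lemma 3.1]). *If $a$ lies in the closure of a semialgebraic set $Z\subseteq\mathbb R^m$, there is a real-analytic map $\gamma:(-1,1)\to\mathbb R^m$ with $\gamma(0)=a$ and $\gamma(r)\in Z$ for all $r\in(0,1)$.*

**REMARK 5.3.** If $h$ is analytic near $0$ and $h(r)>h(0)$ for all small $r>0$, then $h'(r)>0$ for all small $r>0$. Indeed, the first nonzero Taylor coefficient of $h-h(0)$ must be positive.
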